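# How Many Inherited False Positives Survive Fine-Tuning in Diagonal Linear Networks?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pretrained model usually contains features that are irrelevant downstream. In a diagonal linear network, the leading implicit bias of fine-tuning does not penalize these inherited false positives, and existing guarantees for noisy data allow all of them to remain. We determine how many do. When the last of $m$ missing features is learned, they survive almost independently, each with the probability that an explicit integrated Gaussian random walk stays nonnegative. For Gaussian target coefficients and low noise, this probability has order $m^{-1/4}$. Exact support recovery therefore has a threshold at $m^{1/4}$ inherited false positives, already with a nearly linear number of samples. No target gives an order below $m^{-1/2}$, and a single wrong pretrained sign can change the exponent from $1/4$ to $1/12$. The removal is temporary: about half of the inherited false positives are active again before any new one enters. A gradient test with no unknown parameter stops at the right saddle.

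## 1 Introduction

Fine-tuning reuses features that were selected for another task. Some are useful downstream and reduce the amount of data needed. The others are spurious, and one would like training to discard them. Two questions follow: *How many spurious pretrained features does fine-tuning remove on its own? And which properties of the downstream task determine this number?*

Declèves, Boursier and Flammarion (2026) introduced a model in which these questions are precise. A diagonal linear network is fine-tuned on a sparse regression task, starting from a predictor that lacks $m$ true coordinates and contains $f_0$ false ones. They prove that the early-stopped trajectory finds every true coordinate without adding a new false positive. They also observe that the leading implicit regularizer vanishes on inherited coordinates that keep their sign, and that more data will not in general eliminate them. Their guarantee places the number of survivors anywhere between $0$ and $f_0$.

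We show that learning new features removes inherited false positives, although nothing penalizes them. The dual variable of such a coordinate starts on the boundary of $[-1,1]$. Each feature not yet learned pushes on it through a small random correlation between two columns of the design. The boundary absorbs outward pushes, whereas inward pushes accumulate. The coordinate can thus be active at the end only if its total push is then at a running maximum. Read backward in time, the push is an integrated random walk with one step per learned feature, and survival requires this walk to stay nonnegative.

The main difficulty is that survival is a rare event on a trajectory that the false positives themselves perturb. We control this feedback accurately enough to obtain the survival probability up to a factor $1\pm\varepsilon$, jointly over all inherited false positives. We then compute its order for natural classes of targets. Finally, we show that two stopping times with the same known guarantee can return very different supports.

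### 1.1 Related work

**Fine-tuning diagonal linear networks.** Berthier (2023) and Pesme and Flammarion (2023) describe the saddle-to-saddle limit from small initialization, and Berthier and Pillaud-Vivien (2026) extend it to general mirror flows. Lippl and Lindsey (2024) and Anguita et al. (2026) study how pretraining changes the implicit bias. The closest work is Declèves et al. (2026), from which we take the model, the limiting trajectory and the ideal stopping time.

**False positives along regression paths.** The limiting trajectory is an inverse scale space flow. From zero initialization, Osher et al. (2016) prove its sign consistency under an irrepresentable condition. We borrow their use of a restricted path, of a differential inequality for the recovery time, and of residual correlations for stopping. Su (2018) locates the first false variable to enter a sequential regression procedure. Our question concerns the exit of variables present from the start.

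**Persistence probabilities.** A symmetric random walk stays nonnegative for $m$ steps with probability of order $m^{-1/2}$ (Sparre Andersen, 1954). The exponent is $1/4$ for integrated Brownian motion (Goldman, 1971; Isozaki and Watanabe, 1994) and for the integrated simple walk (Sinai, 1992); see Aurzada and Simon (2015). These exponents are classical. Our contribution is to show that they govern fine-tuning. The reduction uses leave-one-out trajectories, in the spirit of Ma et al. (2020).

## 2 Model and limiting dynamics

### 2.1 Sparse regression from a pretrained predictor

We observe
$$y=X\beta^\star+\xi,\qquad X_1,\dots,X_d\overset{\rm iid}{\sim}\mathcal N(0,I_n/n),\qquad \xi\sim\mathcal N(0,\sigma^2I_n/n),$$
where $\sigma>0$ and $\xi$ is independent of $X$. Let $S=\operatorname{supp}\beta^\star$, $s=|S|$, $\beta_{\min}=\min_{i\in S}|\beta_i^\star|$ and $\nu=\sigma/\beta_{\min}$.

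The pretrained predictor $\beta^0$ is fixed. Its false positives form the set $F=\operatorname{supp}(\beta^0)\setminus S$, of size $f_0$. For $i\in S$, let $a_i=0$, $1$ or $2$ according as $\beta_i^0$ has the correct sign, is zero, or has the wrong sign. The $m\ge1$ coordinates with $a_i>0$ remain to be learned. We label them $1,\dots,m$ so that the times $t_i=a_i/|\beta_i^\star|$ satisfy $t_1\ge\dots\ge t_m$, and set $t_2=0$ if $m=1$.

Throughout, $\delta\in(0,1/2]$ and $\Lambda=\log(nd/\delta)$. Norms without subscript are Euclidean or operator norms, and $c,C$ are universal constants unless stated otherwise. The symbol $\asymp_P$ means that a ratio and its inverse are bounded in probability.

### 2.2 The saddle-to-saddle path

The network $\beta=u\odot v$ is trained by gradient flow from weights representing $\beta^0$. As the layer imbalance vanishes, the time-rescaled flow converges to the following path (Declèves et al., 2026), which is our object of study:
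$$q(\tau)=\operatorname{sign}(\beta^0)+\int_0^\tau X^\top r,\qquad r=y-X\beta,\qquad \beta(\tau)\in\operatorname*{argmin}_{b:\ q(\tau)\in\partial\|b\|_1}\|y-Xb\|.$$
The dual variable $q$ is piecewise linear. The predictor $\beta$ is piecewise constant and right-continuous, and its values are called saddles. The *recovery time* and the *surviving set* are
$$T=\inf\{\tau:\operatorname{sign}\beta_S(\tau)=\operatorname{sign}\beta_S^\star\},\qquad \widehat F=F\cap\operatorname{supp}\beta(T).$$

## 3 Survival of inherited false positives

### 3.1 Reaching the recovery time

We first need a recovery guarantee that allows coefficients of very different sizes.

**Proposition 1 (Recovery).** *Suppose that*
$$n\ge C\big[s+(1+\nu^2)f_0+\big(m+\nu^2\log^2(em)\big)\Lambda\big].$$
*With probability at least $1-\delta$, the time $T$ is finite and no coordinate outside $S\cup F$ is active on $[0,T]$.*

For $\nu=O(1)$, the condition reduces to $n\gtrsim s+f_0+m\log(d/\delta)$. At this noise level, it confirms the conjecture of Declèves et al. that their additional terms $m^2+mf_0$ are unnecessary.

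### 3.2 The law of the surviving set

If the columns of $X$ were orthonormal and there were no noise, the dual variable of $i\in S$ would be at distance
$$\bar x_i(\tau)=(a_i-\tau|\beta_i^\star|)_+$$
from its correct boundary. For $g=(g_0,g_S)\in\mathbb R\times\mathbb R^S$, define
$$Y[g](\tau)=\langle g_S,\bar x(\tau)\rangle+\sigma g_0(t_1-\tau),\qquad \mathcal K=\{g:\ g_0\ge0,\ Y[g]\ge0\text{ on }[0,t_1]\}.$$
The *persistence probability* of the task is
$$p=\mathbb P(g\in\mathcal K),\qquad g\sim\mathcal N(0,I_{s+1}).$$
It does not depend on $n$, $d$ or $f_0$. The sample size will involve the condition number
$$\kappa=\max\Big\{1,\ \frac1{t_1\beta_{\min}},\ \sup_{0\le\tau\le t_2}\frac{\sqrt{M(\tau)}}{\|\bar x(\tau)\|}\Big\},\qquad M(\tau)=1+\sum_{i\in S}\min\{1,(\tau\beta_i^\star)^{-2}\},$$
which is finite whenever $t_1>t_2$.

**Theorem 2 (Survival law).** *Let $\varepsilon\in(0,1/2]$ and suppose that*
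$$n\ge C\,\varepsilon^{-2}\kappa^4(1+\nu^2)(s+f_0^2)\Lambda^4.\tag{1}$$
*There are random sets $F^-,F^+\subseteq F$ with the following properties. Each set $F^\pm$ contains the elements of $F$ independently, with a common probability $p^\pm\in[(1-\varepsilon)p,(1+\varepsilon)p]$. With probability at least $1-\delta$,*
$$S\cup F^-\subseteq\operatorname{supp}\beta(T)\subseteq S\cup F^+.$$

In particular, for a fixed task with $t_1>t_2$, the number of survivors converges in law to $\operatorname{Binomial}(f_0,p)$ as $n\to\infty$. The error on $p$ is multiplicative, so the theorem remains informative when survival is rare.

*Proof sketch.* The dual variable of $j\in F$ is a reflected process. It is on the boundary at time $T$ exactly when all increments of its driving term that end at $T$ are nonnegative. We show that these increments are close to $Y[g^j]/\sqrt n$, where $g^j$ records the correlations of $X_j$ with the true columns and the noise. The final least-squares fit adds the condition $g_0^j\ge0$. All errors can be absorbed in a short translation of the cone $\mathcal K$, which changes its Gaussian measure by a factor $1\pm\varepsilon$. Appendix B contains the full proof. ∎

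### 3.3 Persistence exponents and exact recovery

We next evaluate $p$. In asymptotic statements, $m\to\infty$. When magnitudes are drawn at random, they are independent of the data, and the signs and $\beta^0$ are deterministic.

**Theorem 3 (Order of the survival probability).**

1. *Every task satisfies $\frac1{4\pi\sqrt m}\le p\le\frac12$. The lower bound has the right order: for fixed $m$ and no wrong sign, $p\to\frac12\binom{2m}{m}4^{-m}$ as $\sigma t_1\to0$ and all ratios $t_i/t_{i+1}\to\infty$.*
2. *Draw $|\beta_1^\star|,\dots,|\beta_m^\star|$ independently, before relabeling, from a fixed law on $[b_0,\infty)$, $b_0\ge0$. Assume that it gives mass $\varrho u+O(u^2)$ to $[b_0,b_0+u]$, with $\varrho>0$. If $b_0=0$ or no sign is wrong, then*
$$p\asymp_P\min\Big\{1,\frac{1+\sigma^2t_1^2}{m}\Big\}^{1/4}.$$
3. *If these magnitudes are uniform on $[1,2]$, $\sigma\le1$, and exactly one sign is wrong, then $p\asymp_P m^{-1/12}$.*

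Thus a task with more features to learn keeps fewer inherited false positives, while noise protects them. Statement 2 covers Gaussian, Laplace and uniform coefficients. In statement 3, the wrongly signed coordinate is learned well after all the others. Its long final push can bring back coordinates that had been removed, and this alone changes $m^{-1/4}$ into $m^{-1/12}$.

**Corollary 4 (Threshold for exact recovery).** *Suppose that $s=O(m)$ and $n\ge(m+f_0^2)\log^5d$. Draw the magnitudes on $S$ independently from a fixed atomless law, and assume that $\nu=O_P(1)$.*

1. *With probability tending to one, $\operatorname{supp}\beta(T)=S\cup\widehat F$. Moreover, $|\widehat F|=o_P(f_0)$.*
2. *If the law is that of $|\mathcal N(0,1)|$, then*
$$\mathbb P\big(\operatorname{supp}\beta(T)=S\big)\longrightarrow\begin{cases}1&\text{if }f_0/m^{1/4}\to0,\\0&\text{if }f_0/m^{1/4}\to\infty.\end{cases}$$
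*In the second case, $|\widehat F|\asymp_P f_0\,m^{-1/4}$.*

Fine-tuning can therefore remove an unbounded number of unpenalized false positives and return the least-squares estimator on the true support. Near the threshold, $O(m\log^5d)$ samples suffice.

### 3.4 Stopping before the false positives return

After time $T$, the dual variables of the inherited false positives are still close to the boundary. The noise then drives half of them outward, which makes the choice of stopping rule important.

**Theorem 5 (Stopping and reactivation).** *Under (1), the following hold with probability at least $1-\delta$.*

1. *The time $T$ is the first time at which $\|X^\top r\|_\infty\le2\|r\|\sqrt{\Lambda/n}$.*
2. *Consider the last saddle before a coordinate outside $S\cup F$ reaches the dual boundary. Its support contains a random set that includes the elements of $F$ independently, each with probability at least $1/2-\varepsilon$.*

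The test in statement 1 requires no knowledge of $m$, $f_0$ or $\sigma$.

### 3.5 Comparison with earlier guarantees

The null-gradient rule of Declèves et al. never stops on a proposal from the pretrained support. On the event where their guarantee holds, it returns the saddle of Theorem 5(2). Their support and error bounds are the same for this saddle and for $\beta(T)$. Table 1 shows how the two differ.

| Output | Earlier bound on survivors | This paper |
|---|---|---|
| Saddle at time $T$ | at most $f_0$ | about $pf_0$ |
| Last saddle before a new false positive | at most $f_0$ | at least about $f_0/2$ |

*Table 1: Number of inherited false positives in the output, under the respective assumptions.*

The later saddle has the exact support with probability at most $(1/2+\varepsilon)^{f_0}+\delta$. In the setting of Corollary 4(2) with $1\ll f_0\ll m^{1/4}$, this probability tends to zero, while that of $\beta(T)$ tends to one.

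## 4 Conclusion

We determined the approximate law of the inherited false positives that survive fine-tuning in a diagonal linear network. Their fate is decided by the times at which the missing features are learned, which the leading implicit regularizer does not record. For regular targets and low noise, a fraction of order $m^{-1/4}$ survives, provided that training stops at recovery.

**Limitations and extensions.** The results concern the limiting path under an independent Gaussian design. We do not claim that the dependence of (1) on $f_0$, $\kappa$ and $\Lambda$ is optimal. For Gaussian magnitudes and $s=O(m)$, $\kappa$ is bounded in probability. For magnitudes uniform on $[1,2]$, it grows polynomially in $m$, and at nearly linear sample size we prove only Corollary 4(1). Theorem 2 does not cover the case $t_1=t_2$.

**AI use statement.** This paper, including its proofs, was written by an AI system.

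## References

- Anguita, Locatello, Saxe, Mondelli, Mancini, Lippl and Dominé (2026). A theory of how pretraining shapes inductive bias in fine-tuning. arXiv:2602.20062.
- Aurzada and Simon (2015). Persistence probabilities and exponents. *Lévy Matters V*.
- Berthier (2023). Incremental learning in diagonal linear networks. *JMLR*.
- Berthier and Pillaud-Vivien (2026). Incremental learning in mirror flows. arXiv:2606.23198.
- Brezis (1973). *Opérateurs maximaux monotones*. North-Holland.
- Declèves, Boursier and Flammarion (2026). Statistical benefits of fine-tuning from pretrained initialization in diagonal linear networks. arXiv:2609.34756.
- Goldman (1971). On the first passage of the integrated Wiener process. *Ann. Math. Statist.*
- Isozaki and Watanabe (1994). An asymptotic formula for the Kolmogorov diffusion and a refinement of Sinai's estimates for the integral of Brownian motion. *Proc. Japan Acad.*
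- Kruk, Lehoczky, Ramanan and Shreve (2007). An explicit formula for the Skorokhod map on $[0,a]$. *Ann. Probab.*
- Kuelbs and Li (1998). Some shift inequalities for Gaussian measures. *High Dimensional Probability*.
- Lippl and Lindsey (2024). Inductive biases of multi-task learning and finetuning. *NeurIPS*.
- Ma, Wang, Chi and Chen (2020). Implicit regularization in nonconvex statistical estimation. *Found. Comput. Math.*
- Osher, Ruan, Xiong, Yao and Yin (2016). Sparse recovery via differential inclusions. *Appl. Comput. Harmon. Anal.*
- Pesme and Flammarion (2023). Saddle-to-saddle dynamics in diagonal linear networks. *NeurIPS*.
- Sinai (1992). Distribution of some functionals of the integral of a random walk. *Theoret. Math. Phys.*
- Sparre Andersen (1954). On the fluctuations of sums of random variables II. *Math. Scand.*
- Su (2018). When is the first spurious variable selected by sequential regression procedures? *Biometrika*.

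# Appendix

Each probabilistic estimate used for Proposition 1 and Theorems 2 and 5 fails with probability at most $Ce^{-\Lambda}=C\delta/(nd)$, and we use at most $Cd$ of them. Since $n$ exceeds a large constant, they hold together with probability at least $1-\delta$. We work on this event. The constants in the sample-size conditions are chosen last, and time derivatives are right derivatives.

## A The Restricted Path and the Recovery Time

### A.1 Deterministic estimates

Change the signs of columns so that $\beta^\star>0$ on $S$ and $\beta^0>0$ on $F$. Put $U=S\cup F$, and set $a_j=\bar x_j=0$ for $j\in F$. From now on, $\beta,q,r,T$ refer to the path for the design $X_U$. With $\theta(\tau)=\int_0^\tau r$, this restricted path is the true one as long as $|X_l^\top\theta|<1$ for all $l\notin U$.

Let $H=X_U^\top X_U$, $\hat\beta=H^{-1}X_U^\top y$ and $x=\mathbf 1-q\in[0,2]^U$. Then
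$$x=a-X_U^\top\theta,\qquad \dot x=H(\beta-\hat\beta),\qquad \beta_i>0\Rightarrow x_i=0,\qquad \beta_i<0\Rightarrow x_i=2.\tag{2}$$
Thus $x$ is the gradient flow of $\langle\hat\beta,\cdot\rangle$ on $[0,2]^U$ for the norm $\|\cdot\|_{H^{-1}}$. Its speed is $\|X_U(\beta-\hat\beta)\|$, and $\beta$ minimizes this quantity under the sign constraints in (2).

We use two facts about gradient flows of lower semicontinuous convex functions (Brezis, 1973, Theorems 3.1 and 3.2). The speed is nonincreasing. For any $v$ in the domain, the speed at time $\tau$ is at most the speed at $v$ plus $\operatorname{dist}(x(0),v)/\tau$.

Standard Gaussian estimates give $\|\xi\|\le2\sigma$ and
$$\|H-I\|\le C\sqrt{\tfrac{s+f_0+\Lambda}n},\qquad\|\hat\beta-\beta_U^\star\|_\infty\le C\sigma\sqrt{\tfrac\Lambda n},\qquad\|\hat\beta_F\|\le C\sigma\sqrt{\tfrac{f_0+\Lambda}n}.\tag{3}$$
Under the condition of Proposition 1, the first quantity is at most $c$ and the other two are at most $c\beta_{\min}$.

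**Lemma 6 (Restricted path).** *Let $T_1=C_1\log(em)/\beta_{\min}$, for a large constant $C_1$. Then:*

1. *$\|x_S(\tau)\|^2\le C\min\{M(\tau),\,me^{-\beta_{\min}\tau/4}\}$.*
2. *$\|\beta(\tau)-\hat\beta\|\le C\|x_S(\tau/2)\|/\tau+2\|\hat\beta_F\|$.*
3. *$T\le T_1$. On $[0,T_1]$, $\|\theta\|\le C(\sqrt m+\nu\log(em))$ and the curve $\theta$ has length at most $Cn^2$.*

*Proof.* Let $\Phi$ be the squared $H^{-1}$-distance from $x$ to $\{0\}^S\times[0,2]^F$, and let $v$ be the nearest point. Then $\frac12\|x_S\|^2\le\Phi\le2\|x_S\|^2$ and $\|x-v\|\le2\|x_S\|$. By (2), $\langle x-v,\beta\rangle\le0$. Hence
$$\dot\Phi=2\langle x-v,\beta-\hat\beta\rangle\le-2\sum_{i\in S}\hat\beta_ix_i+4\|\hat\beta_F\|\|x_S\|_1\le-\sum_{i\in S}\beta_i^\star x_i.$$
Let $k_b=\#\{i\in S:\beta_i^\star<b\}$. Since $x_i\le2$, we get $\dot\Phi\le-b\Phi/4+2bk_b$ for every $b>0$. The choice $b=\beta_{\min}$, with $\Phi(0)\le8m$, gives the exponential bound. The choice $b=8/\tau$ gives $(\tau^2\Phi)'\le16\tau k_{8/\tau}$, so that $\tau^2\Phi\le8\sum_{i\in S}\min(\tau,8/\beta_i^\star)^2$. This proves statement 1.

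For statement 2, start the flow at time $\tau/2$ and apply the speed bound with $v=(0,x_F(\tau/2))$. The vector $(\hat\beta_S,0)$ is feasible at $v$, so the speed there is at most $\|X_F\hat\beta_F\|$.

Statements 1 and 2 give $\|\beta(T_1)-\hat\beta\|<\beta_{\min}/2$, and therefore $T\le T_1$. Next, let $\theta_0=X_UH^{-1}a$, which has norm at most $C\sqrt m$. As $X_U^\top(\theta-\theta_0)=-x$,
$$\langle\theta-\theta_0,\dot\theta\rangle=\langle\theta-\theta_0,\xi\rangle-\langle x,\beta_U^\star\rangle+\langle x,\beta\rangle\le2\sigma\|\theta-\theta_0\|.$$
Thus $\|\theta(\tau)\|\le C\sqrt m+2\sigma\tau$.

Finally, the feasible vector with entries $\hat\beta_i\mathbf 1\{i\in S,\,x_i=0\}$ shows that the speed is at most $C\sum_{i\in S}\beta_i^\star\mathbf 1\{x_i>0\}+\beta_{\min}$. Statements 1 and 2 give $\beta_i>0$, and so $x_i=0$, once $\tau\ge C\sqrt m/\beta_i^\star$. Since $\|\dot\theta\|$ is at most the speed plus $2\sigma$, the length is at most $C(s\sqrt m+(1+\nu)\log(em))\le Cn^2$. ∎

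### A.2 Proof of Proposition 1

**Lemma 7 (Gaussian bound along a curve).** *Let $g\sim\mathcal N(0,I_k)$, $k\le n$, be independent of a curve $w$ of length at most $Cn^2$. With probability at least $1-e^{-\Lambda}$,*
$$|\langle g,w(\tau)\rangle|\le C\sqrt\Lambda\,(\|w(\tau)\|+1/n)\quad\text{for all }\tau.$$

*Proof.* Take a union bound over $Cn^4$ points spaced by $n^{-2}$ along the curve. Between these points, use $\|g\|\le C\sqrt{n\Lambda}$. ∎

For $l\notin U$, the column $X_l$ is independent of the restricted path. Lemmas 6 and 7 give
$$\sup_{[0,T_1]}|X_l^\top\theta|\le C\sqrt{\Lambda/n}\,\big(\sqrt m+\nu\log(em)\big)\le1/2.$$
The restricted path is therefore the true path on $[0,T_1]$, which contains $T$. ∎

## B Proof of the Survival Law

Set
$$\rho=(1+\nu)\sqrt{(s+f_0^2)\Lambda/n}.$$
Sections B.1 and B.2 assume only that $\rho\Lambda\le c$, which implies the condition of Proposition 1. The quantities in (3) are then at most $C\rho$, $C\rho\beta_{\min}$ and $C\rho\beta_{\min}$. The function $M$ is nonincreasing, with $M\ge1$ and $M(\tau/2)\le4M(\tau)$. Lemma 6 thus gives, for $0<\tau\le T_1$,
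$$\|\beta-\hat\beta\|\le C\frac{\sqrt{M(\tau)}}\tau,\qquad \dot x=\beta-\hat\beta+E,\qquad\|E\|\le C\rho\frac{\sqrt{M(\tau)}}\tau,\tag{4}$$
where $E=(H-I)(\beta-\hat\beta)$.

### B.1 Tracking the ideal trajectory

For $i\in U$, a superscript $(i)$ denotes the path with design $X_{-i}=X_{U\setminus\{i\}}$ and response $y-\beta_i^\star X_i$. This path is independent of $X_i$. Lemma 6 and (4) apply to it with the same $m,\beta_{\min},M$ and $T_1$.

**Lemma 8 (Tracking).** *For $\tau\le T_1$:*

1. *$|x_i(\tau)-\bar x_i(\tau)|\le C\rho$ whenever $i\in U$ and $\tau\beta_i^\star\le8$.*
2. *$\|x_S-\bar x\|\le C\rho\sqrt{M(\tau)}$, and $\|x_S-x_S^{(j)}\|\le C\rho$ for every $j\in F$.*
3. *The vectors $x_S$ and $x_S^{(j)}$, $j\in F$, have at most $CM(\tau)$ nonzero entries.*

*Proof.* Fix $i\in U$. Let $P$ project onto the span of $X_{-i}$, and put
$$u=\int_0^\tau(\beta_i^\star-\beta_i),\qquad e=P(\theta-\theta^{(i)}),\qquad\alpha=\|(I-P)X_i\|^2.$$
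The bound on $H$ gives $\|PX_i\|\le C\rho$ and $\alpha=1+O(\rho)$. We have $\dot e=-X_{-i}(\beta_{-i}-\beta^{(i)})+\dot u\,PX_i$. By monotonicity of $\partial\|\cdot\|_1$,
$$\langle e,X_{-i}(\beta_{-i}-\beta^{(i)})\rangle=\langle q_{-i}-q^{(i)},\beta_{-i}-\beta^{(i)}\rangle\ge0.$$
Hence $\|e\|\le C\rho\int_0^\tau|\dot u|$. Since $(I-P)(\theta-\theta^{(i)})=u(I-P)X_i$,
$$q_i=q_i(0)+\alpha\beta_i^\star\tau+w-\alpha\int_0^\tau\beta_i,\qquad w=X_i^\top\theta^{(i)}+\langle PX_i,e\rangle.$$
Lemmas 6 and 7 give $|w|\le C\rho+C\rho^2\int_0^\tau|\dot u|$.

The last display says that $q_i$ is the reflection in $[-1,1]$ of the input $q_i(0)+\alpha\beta_i^\star\tau+w$. As long as $|w|\le1/4$, this input never drops by more than $1/2$, so $q_i$ cannot travel from $+1$ to $-1$. The total push at $-1$ is then at most $1/4$, and that at $+1$ is at most $\alpha\beta_i^\star\tau+1/2$. If $\tau\beta_i^\star\le8$, it follows that $\int_0^\tau|\dot u|\le C$, whence $\|e\|\le C\rho$ and $|w|\le C\rho<1/4$. By continuity, these bounds hold up to time $\min(T_1,8/\beta_i^\star)$.

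Reflection in an interval is Lipschitz for the uniform norm, with a universal constant (Kruk et al., 2007). The reflection of $q_i(0)+\beta_i^\star\tau$ is $1-\bar x_i$, so statement 1 follows. For $i=j\in F$, we also obtain $\|x_S-x_S^{(j)}\|=\|X_S^\top e\|\le C\rho$.

At most $64M(\tau)$ coordinates of $S$ satisfy $\tau\beta_i^\star\le8$. Consider any other $i\in S$, for which $\bar x_i(\tau)=0$. While $x_i>0$, (4) gives $\dot x_i\le-\beta_i^\star/2+|E_i|$. Either $x_i$ vanishes somewhere on $[\tau/2,\tau]$, or the drift on that interval exceeds $2\ge x_i(\tau/2)$. In both cases, $x_i(\tau)\le\int_{\tau/2}^\tau|E_i|$. Minkowski's inequality and (4) complete statement 2.

If such a coordinate has $x_i(\tau)>0$, then $|\beta_i-\hat\beta_i|\ge4/\tau$. By (4), there are at most $CM(\tau)$ of them. The same count applies to $x^{(j)}$. ∎

### B.2 False positives as reflected processes

Let $G=X_S^\top X_S$, and let $P_S^\perp$ project onto the orthogonal complement of the span of $X_S$. For $j,l\in F$, define
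$$\zeta_j=P_S^\perp X_j,\qquad\Gamma_{jl}=\zeta_j^\top\zeta_l,\qquad\sigma'=\|P_S^\perp\xi\|,$$
$$g_S^j=\sqrt n\,G^{-1/2}X_S^\top X_j,\qquad g_0^j=\sqrt n\,\zeta_j^\top\xi/\sigma'.$$
The vector $g^j$ lists the inner products of $\sqrt nX_j$ with an orthonormal family determined by $(X_S,\xi)$. The $g^j$ are therefore independent standard Gaussian vectors, and $g^j$ is independent of $(X_{-j},\xi)$. Gaussian concentration gives
$$\sum_{l\in F}|\Gamma_{jl}-\mathbf 1_{j=l}|\le C\rho,\qquad\sigma'=\sigma(1+O(\rho)),\qquad\|g^j\|_\infty\le C\sqrt\Lambda,\qquad\|(G^{-1/2}-I)g_S^j\|_\infty\le C\rho\sqrt\Lambda.\tag{5}$$
The first bound sums $f_0$ entries of order $\sqrt{\Lambda/n}$ and a diagonal bias $s/n$. It is the source of $f_0^2$ in (1).

By Lemma 8, $x_j\le C\rho<2$ on $[0,T_1]$. Hence $B_j=\int_0^\tau\beta_j$ is nondecreasing, and it grows only when $x_j=0$. Splitting $X_j$ along the span of $X_S$ in (2) gives
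$$x_j=\Gamma_{jj}B_j-D_j,\qquad D_j=V_j-\sum_{l\ne j}\Gamma_{jl}B_l,\qquad\sqrt n\,V_j=\langle g_S^j,G^{-1/2}(a_S-x_S)\rangle+\sigma'g_0^j\tau.$$
Since $x_S(T)=0$, the backward increments are
$$Y_j(\tau):=\sqrt n\,(D_j(T)-D_j(\tau)),$$
$$\widehat Y_j(\tau):=\sqrt n\,(V_j(T)-V_j(\tau))=\langle g_S^j,G^{-1/2}x_S(\tau)\rangle+\sigma'g_0^j(T-\tau).$$

**Lemma 9 (Survival criterion).** *For $j\in F$ and $\tau\le T$:*

1. *If $j\in\widehat F$, then $Y_j\ge0$ on $[0,T]$ and $g_0^j\ge-C\rho\sqrt\Lambda$. Conversely, if $Y_j\ge0$ on $[0,T]$ and $g_0^j>C\rho\sqrt\Lambda$, then $j\in\widehat F$.*
2. *$|Y_j(\tau)-\widehat Y_j(\tau)|\le C\rho\max_{l\in F}\sup_{[\tau,T]}|\widehat Y_l|$.*
3. *$|Y_j(\tau)-\langle g_S^j,\bar x(\tau)\rangle-\sigma g_0^j(T-\tau)|\le C\rho\sqrt\Lambda\,(\sqrt{M(\tau)}+\sigma T)$.*

*Proof.* Skorokhod's formula gives $\Gamma_{jj}B_j(T)=\max_{[0,T]}D_j$. Thus $x_j(T)=0$ if and only if $Y_j\ge0$ on $[0,T]$.

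At any saddle with $\beta_S>0$, we have $X_S^\top r=0$, so $X_j^\top r=\zeta_j^\top\xi-(\Gamma\beta_F)_j$. This vanishes when $\beta_j\ne0$. Considering the largest $|\beta_j|$ and using (5), we get $\|\beta_F\|_\infty\le2\max_l|\zeta_l^\top\xi|$. Consequently,
$$X_j^\top r=\frac{\sigma'}{\sqrt n}\big(g_0^j+O(\rho\sqrt\Lambda)\big)-\Gamma_{jj}\beta_j.\tag{6}$$
If $\beta_j(T)>0$, then $x_j(T)=0$ and the left side vanishes. If $x_j(T)=0$, optimality makes the left side nonpositive. These two facts prove statement 1.

Let $\Delta_j=B_j(T)-B_j(\tau)$. If $\Delta_j>0$, let $\tau'$ be the last zero of $x_j$ in $[\tau,T]$. Then
$$\Gamma_{jj}\Delta_j\le D_j(\tau')-D_j(\tau)\le\frac2{\sqrt n}\sup_{[\tau,T]}|\widehat Y_j|+C\rho\max_l\Delta_l.$$
Maximizing over $j$ bounds $\sqrt n\max_l\Delta_l$ by $C\max_l\sup_{[\tau,T]}|\widehat Y_l|$. Statement 2 follows from (5).

For statement 3, write
$$\langle g_S^j,G^{-1/2}x_S-\bar x\rangle=\langle g_S^j,G^{-1/2}x_S^{(j)}-\bar x\rangle+\langle G^{-1/2}g_S^j,x_S-x_S^{(j)}\rangle.$$
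The curve in the first term is independent of $g^j$ and has length at most $Cn^2$. Its norm is at most $C\rho\sqrt M$ by Lemma 8, so Lemma 7 bounds this term by $C\rho\sqrt{\Lambda M}$. The second term obeys the same bound by (5), since Lemma 8 gives $\|x_S-x_S^{(j)}\|_1\le C\rho\sqrt M$. This proves statement 3 with $\widehat Y_j$ in place of $Y_j$.

As $\|\bar x\|\le C\sqrt M$, Lemma 7 then gives $|\widehat Y_l|\le C\sqrt\Lambda(\sqrt M+\sigma T)$. Statement 2 and the monotonicity of $M$ finish the proof. ∎

### B.3 The last arrival

Near $T$, the process $Y_j$ tends to zero and the error in Lemma 9(3) is too large. We now use (1), which gives $\rho\kappa^2\Lambda^{3/2}\le c\varepsilon$. Put $\tau_*=(t_1+t_2)/2$. Since $\|\bar x(t_2)\|=a_1(1-t_2/t_1)$, the definition of $\kappa$ yields
$$1\le\sqrt{M(t_2)}\le2\kappa\,(t_1-t_2)/t_1.\tag{7}$$

**Lemma 10 (Last arrival).** *We have $T-\tau_*=(t_1-\tau_*)(1+O(\rho\kappa))$. On $[\tau_*,T]$,*
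$$x_1(\tau)=\beta_1^\star(T-\tau)(1+O(\rho\kappa)),\qquad x_i(\tau)=0\quad(i\in S\setminus\{1\}).$$

*Proof.* Let $\tau_0=t_2+(t_1-t_2)/4\ge t_1/4$. On $[\tau_0,2t_1]\subseteq[0,T_1]$, (4) and (7) give $\|E\|\le C\rho\kappa/t_1\le C\rho\kappa^2\beta_{\min}$. On this interval, each $x_i$ with $i\in S$ therefore decreases at rate at least $\beta_{\min}/2$ while positive. Once it reaches zero it stays there, and then $\beta_i=\hat\beta_i-E_i>0$.

For $i\ne1$, we have $\bar x_i(\tau_0)=0$. Lemma 8 and (7) give $x_i(\tau_0)\le C\rho\kappa^2\beta_{\min}(t_1-t_2)$, so $x_i$ vanishes before $\tau_*$.

For the first coordinate, $x_1=\bar x_1+O(\rho)$ on $[0,2t_1]$, and $\bar x_1(\tau_*)=\beta_1^\star(t_1-\tau_*)\in[1/(4\kappa),1]$. Hence $x_1>0$ on $[0,\tau_*]$ and $x_1<2$ on $[\tau_*,2t_1]$. From $\tau_*$ until $x_1$ vanishes, we thus have $\beta_1=0$ and $\dot x_1=-\hat\beta_1+E_1=-\beta_1^\star(1+O(\rho\kappa))$. The time at which it vanishes is $T$, and both estimates follow. ∎

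### B.4 Proof of Theorem 2

Let $\eta=C\rho\kappa\sqrt\Lambda$, with $C$ large. Let $\varphi:[0,t_1]\to[0,T]$ be the increasing bijection that is the identity on $[0,\tau_*]$ and affine afterwards. We claim that
$$|Y_j(\varphi(\tau))-Y[g^j](\tau)|\le\eta\big(\|\bar x(\tau)\|+\sigma(t_1-\tau)\big),\qquad0\le\tau\le t_1.\tag{8}$$

For $\tau\le\tau_*$, we have $\sqrt{M(\tau)}\le2\kappa\|\bar x(\tau)\|$, because $\|\bar x(\tau_*)\|=\|\bar x(t_2)\|/2$. By (7) and Lemma 10, we also have $T\le8\kappa(t_1-\tau)$ and $|T-t_1|\le C\rho\kappa(t_1-\tau)$. Thus (8) follows from Lemma 9(3).

For $\tau\in[\tau_*,T]$, Lemma 10 and (5) give
$$\widehat Y_j(\tau)=(T-\tau)\big[\beta_1^\star g_1^j+\sigma g_0^j+O(\rho\kappa\sqrt\Lambda)(\beta_1^\star+\sigma)\big].$$
By Lemma 9(2), the same holds for $Y_j$. On $[\tau_*,t_1]$, we have $Y[g](\tau)=(t_1-\tau)(\beta_1^\star g_1+\sigma g_0)$ and $T-\varphi(\tau)=(t_1-\tau)(1+O(\rho\kappa))$. This proves (8).

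We now express the error as a translation. Let $h_0=1$, let $h_k=2/\sqrt k$ for $1\le k\le m$, and let the other entries of $h$ be zero. Write $\bar x_k=a_kz_k$, where $z_k=(1-\tau/t_k)_+$ is nonincreasing in $k$. Decomposing $z$ into indicators of initial segments gives
$$\|\bar x\|\le2\|z\|\le2\sum_kz_k(\sqrt k-\sqrt{k-1})\le\langle h_S,\bar x\rangle.$$
The right side of (8) is therefore at most $\eta Y[h](\tau)$, and
$$Y[g^j-\eta h]\le Y_j\circ\varphi\le Y[g^j+\eta h].$$
Define $F^\pm=\{j\in F:g^j\pm\eta h\in\mathcal K\}$. Lemma 9(1) gives $F^-\subseteq\widehat F\subseteq F^+$. Membership in $F^\pm$ is independent across $j$, with probability $p^\pm=\mathbb P(g\pm\eta h\in\mathcal K)$.

Let $\Psi$ be the standard normal distribution function. The Gaussian shift inequality (Kuelbs and Li, 1998), a consequence of the Neyman–Pearson lemma, states that translating a set by $v$ changes $\Psi^{-1}$ of its measure by at most $\|v\|$. Here $\|h\|\le C\sqrt{\log(em)}$. Theorem 3(1), proved independently below, gives $|\Psi^{-1}(p)|\le C\sqrt{\log(em)}$. Since $(\log\Psi)'(z)\le1+|z|$,
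$$|\log(p^\pm/p)|\le C\eta\log(em)\le\varepsilon/2.$$
Proposition 1 excludes the coordinates outside $U$, which completes the proof. ∎

## C Persistence Exponents

### C.1 Reduction to an integrated walk

Put $b_i=1/t_i$. For $b\ge b_1$,
$$J(b):=b\,Y[g](1/b)=\sum_{i=1}^ma_ig_i(b-b_i)_++\sigma t_1g_0(b-b_1)_+.$$
Hence $p=\mathbb P(g_0\ge0,\ J\ge0)$. The process $J$ is centered Gaussian, with covariance
$$\int(b-u)_+(b'-u)_+\,N(du),\qquad N=\sigma^2t_1^2\delta_{b_1}+\sum_{i=1}^ma_i^2\delta_{b_i}.\tag{9}$$
Its slope $J'$ has the law of $W(N(\cdot))$, where $W$ is a Brownian motion and $N(b)=N((-\infty,b])$.

The events that $g_0$, $J$ or $J'$ is nonnegative on a given set are increasing in $g$. By Harris's inequality, the probability of an intersection of such events is at least the product of their probabilities. We also use the arcsine law,
$$\mathbb P(W\ge0\text{ on }[u,v])=\tfrac1\pi\arcsin\sqrt{u/v}\ge\tfrac1\pi\sqrt{u/v}.\tag{10}$$

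Let $J_\infty(b)=\int_0^bW$. Goldman (1971) and Isozaki and Watanabe (1994) proved that $\mathbb P(J_\infty\ge-1\text{ on }[0,v])\sim cv^{-1/4}$ as $v\to\infty$. Consequently,
$$\mathbb P(J_\infty\ge0\text{ on }[1,v])\asymp v^{-1/4},\qquad v\ge1.\tag{11}$$
For the lower bound, apply the Markov property on $\{J_\infty(1)\ge1,\,W(1)\ge0\}$. For the upper bound, intersect with $\{J_\infty\ge-1\text{ on }[0,1]\}$, which is positively correlated with the event by Slepian's inequality.

### C.2 Comparison with integrated Brownian motion

**Lemma 11 (Stability of the exponent).** *Let $J$ be centered Gaussian with the covariance in (9), for a finite measure $N$ of bounded support in $\mathbb R$. Let $L\ge1$ and $\omega(b)=(L/b)^{1/4}+(b/m)^{1/4}$. Suppose that $\mu_k(b)=\int_{u\le b}(b-u)^kN(du)$ satisfies*
$$\Big|\mu_k(b)-\frac{b^{k+1}}{k+1}\Big|\le A\,\omega(b)\,b^{k+1},\qquad k=0,1,2,\quad L\le b\le m.\tag{12}$$
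*For $A'$ large enough in terms of $A$, and $m\ge A'^2L$,*
$$\mathbb P\big(J\ge0\text{ on }[A'L,m/A']\big)\asymp(L/m)^{1/4},$$
*with constants depending only on $A$ and $A'$.*

*Proof.* On this interval, $\omega\le2A'^{-1/4}$ is as small as we wish. Take $b<b'=b+\ell$ in it. The correlation of $J(b)$ and $J(b')$ is $(1+Q)^{-1/2}$, where
$$Q=\frac{\ell^2(\mu_0\mu_2-\mu_1^2)+\mu_2R}{(\mu_2+\ell\mu_1)^2},\qquad R=\int_b^{b'}2(b'-v)\big(N(v)-N(b)\big)\,dv,$$
and the moments are evaluated at $b$. As $v\omega(v)$ is increasing, (12) gives $R=\ell^3/3+O(A\ell^2b'\omega(b'))$.

For $J_\infty$, the numerator is $\ell^2b^4/12+\ell^3b^3/9\asymp\ell^2b^3b'$. The corresponding value of $Q$ is
$$Q_0(u)=\frac{z^2(3+4z)}{(2+3z)^2},\qquad u=\log(b'/b),\quad z=e^u-1.$$
Comparing numerators and denominators gives
$$|\log Q-\log Q_0(u)|\le CA\big(\omega(b)+\omega(b')\big).\tag{13}$$
Moreover,
$$(\log Q_0)'(u)=(1+z)\Big[\frac4{z(2+3z)}+\frac4{3+4z}\Big]\ge1+\frac1z\ge\max(1,1/u).$$

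Define time changes by $\psi_\pm'(v)=(1\pm A_1\omega(v))/v$. Here $A_1$ is a large multiple of $A$, and $A'$ is large enough that $A_1\omega\le1/2$. The increments $u_\pm=\psi_\pm(b')-\psi_\pm(b)$ lie in $[u/2,3u/2]$. Since $|d\log\omega/d\log v|\le1/4$,
$$|u_\pm-u|\ge cA_1\big(\omega(b)+\omega(b')\big)\min(1,u).$$
Together with (13) and the derivative bound, this yields $Q_0(u_-)\le Q\le Q_0(u_+)$.

The correlations of $J$ therefore lie between those of $J_\infty(e^{\psi_+})$ and $J_\infty(e^{\psi_-})$. By Slepian's inequality, so does its probability of staying nonnegative. Since $\int_L^m\omega(v)\,dv/v\le8$, each $\psi_\pm$ has total increment $\log(m/L)+O_{A,A'}(1)$. Scaling and (11) conclude the proof. ∎

### C.3 Proof of Theorem 3

**Universal bounds.** Let $L=1+\sigma^2t_1^2$. On $[b_1,\infty)$, the function $N$ takes values in $[L,L-1+4m]$. A nonnegative slope implies $J\ge0$, so (10) gives
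$$p\ge\frac1{2\pi}\sqrt{\frac L{L-1+4m}}\ge\frac1{4\pi\sqrt m}.\tag{14}$$
The condition $g_0\ge0$ gives $p\le1/2$.

In the stated limit, $J(b_{k+1})/b_{k+1}\to g_1+\dots+g_k$ for $k<m$, and the final slope tends to $g_1+\dots+g_m$. By Sparre Andersen's theorem, these $m$ sums are all nonnegative with probability $\binom{2m}m4^{-m}$. They are independent of $g_0$.

**Regular magnitudes.** Let $m_1$ and $m_2$ count the missing and the wrongly signed coordinates. Replace $b$ by $\varrho(m_1+8m_2)(b-b_0)$, which does not affect the event $J\ge0$. The function $N_0(b)=\sum_ia_i^2\mathbf 1\{b_i\le b\}$ then has mean $b+O(b^2/m)$ on $[0,m]$.

Symmetrization and Doob's inequality give $\mathbb E\sup_{u\le b}|N_0(u)-\mathbb EN_0(u)|^2=O(b)$. By Chebyshev's inequality at dyadic values of $b$, there is $A=O_P(1)$ such that
$$\sup_{0\le u\le b}|N_0(u)-u|\le A(b^{3/4}+b^2/m),\qquad1\le b\le m.$$
Integration gives (12) for $N_0$, for every $L\ge1$. The noise atom adds at most $Lb^k\le\omega(b)b^{k+1}$ to $\mu_k(b)$ when $b\ge L=1+\sigma^2t_1^2$. So $N$ also satisfies (12), with $A+1$ in place of $A$.

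If $m<A'^2L$, then (14) bounds $p$ below by a constant depending on $A'$. Otherwise, Lemma 11 gives the upper bound on $p$. For the lower bound, intersect the event of that lemma with
$$\{g_0\ge0\},\qquad\{J'\ge0\text{ on }[b_1,A'L]\},\qquad\{J'\ge0\text{ on }[m/A',\infty)\}.$$
On these two intervals, $N$ lies in $[L,2A'L]$ and $[m/(2A'),5m]$, respectively. By (10), each added event has probability bounded below in terms of $A'$. Harris's inequality proves statement 2.

**One wrong sign.** The wrongly signed coordinate has $b_1\in[1/2,1]$, and the other $b_i$ are uniform on $[1,2]$. Replace $b$ by $(m-1)(b-1)$. The other coordinates satisfy (12) as above. Call their contribution $J_0$.

The remaining atom has mass in $[4,8]$ and sits at $-D$, where $D\le m$ and $D\asymp_Pm$. It adds at most $8(2m)^k$ to $\mu_k$. With $L=m^{2/3}$, this is at most $C\omega(b)b^{k+1}$ for $b\ge L$. Lemma 11 applies and gives the order $(L/m)^{1/4}=m^{-1/12}$.

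In the lower bound, only the initial interval needs a new argument. There $J(b)=Z(b+D)_++J_0(b)$, where $Z$ is centered Gaussian with variance at least $4$ and is independent of $J_0$. Given the magnitudes,
$$\mathbb E\sup_{b\le A'L}|J_0(b)|\le A'L\sqrt{N(A'L)}=O_{A'}(m).$$
Since $J_0=0$ on $(-\infty,0]$, the event $ZD\ge\sup_{b\le A'L}|J_0(b)|$ implies that $J\ge0$ up to $A'L$. Its probability is bounded below in terms of $A'$ and $m/D$. Harris's inequality concludes as before. ∎

## D Exact Recovery and Early Stopping

### D.1 Proof of Corollary 4

Take $\delta=1/d$. The assumptions give $\rho\Lambda^{3/2}\to0$ in probability, so Proposition 1 and Lemmas 8 and 9 apply with probability tending to one.

**Atomless laws.** It suffices to work along a subsequence on which the fraction of wrong signs converges. In the original variables $b_i=1/t_i$, the measure $m^{-1}\sum_ia_i^2\delta_{b_i}$ then tends to a nonzero atomless measure $N_\infty$. Let $b_*$ be the left endpoint of its support. The finite-dimensional laws of $m^{-1/2}\langle g_S,\bar x(1/b)\rangle$ converge to those of
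$$Z(b)=\int(1-u/b)_+\,\mathcal W(du),$$
where $\mathcal W$ is white noise with intensity $N_\infty$.

Fix $v_k\downarrow b_*$. Each $Z(v_k)$ is negative with probability $1/2$, so infinitely many are negative with probability at least $1/2$. As $N_\infty$ has no atom at $b_*$, the zero–one law makes this probability one. Given $\varepsilon>0$, choose $K$ such that $\mathbb P(\min_{k\le K}Z(v_k)\ge0)\le\varepsilon$.

Lemma 8 gives $\|\bar x(T)\|=o_P(\sqrt m)$, whereas $\|\bar x(1/v_k)\|\asymp_P\sqrt m$. Hence $1/v_k<T$ for all $k\le K$, with probability tending to one. Since $\sigma T=O_P(\log m)$, Lemma 9 shows that a survivor $j$ satisfies
$$\min_{k\le K}\langle g_S^j,\bar x(1/v_k)\rangle\ge-o_P(\sqrt m)(1+|g_0^j|).$$
Thus $\limsup\mathbb P(j\in\widehat F)\le\varepsilon$, uniformly in $j$. Markov's inequality proves statement 1.

**Gaussian magnitudes.** We check that $\kappa=O_P(1)$. We have $t_1\asymp_Pm$ and $\beta_{\min}\asymp_P1/m$. The two smallest $b_i$, suitably rescaled, converge to the first two points of a Poisson process, so $1-t_2/t_1\asymp_P1$.

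The classical linear bound for empirical distribution functions gives $\sup_{u>0}k_u/(su)=O_P(1)$, where $k_u=\#\{i\in S:|\beta_i^\star|<u\}$. Therefore, uniformly in $\tau$,
$$M(\tau)=1+\int_{1/\tau}^\infty\frac{2k_u}{\tau^2u^3}\,du\le1+\frac{O_P(m)}{1+\tau}.$$
On the other hand, $\|\bar x(\tau)\|^2\ge\frac14\#\{i\le m:|\beta_i^\star|\le1/(2\tau)\}$. By Chebyshev's inequality at dyadic times, this is at least $cm/(1+\tau)$ for all $\tau\le m/A$, with probability at least $1-C/A$. For $m/A\le\tau\le t_2$, we have $M(\tau)=O_P(A)$ and $\|\bar x(\tau)\|\ge1-t_2/t_1$. Hence $\kappa=O_P(1)$.

Theorem 2 now applies with $\varepsilon=1/2$, with probability tending to one over the magnitudes. The conditional probability of exact recovery lies between $(1-3p/2)^{f_0}-\delta$ and $(1-p/2)^{f_0}+\delta$. Since $\sigma t_1\le2\nu$, Theorem 3 gives $p\asymp_Pm^{-1/4}$. This proves the threshold, and binomial concentration gives the count of survivors. ∎

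### D.2 Proof of Theorem 5

**Before recovery.** Let $\tau<T$, $v=X_U(\hat\beta-\beta)$ and $K=S\setminus\operatorname{supp}\beta$. Some true coordinate has $\beta_i\le0$, so $\|v\|\ge\beta_{\min}/2\ge2\|X_F\hat\beta_F\|$. The vector $r-v$ is orthogonal to the span of $X_U$, and $X^\top r$ vanishes on the support of $\beta$. Hence
$$\|v\|^2=\langle X_K^\top r,\hat\beta_K\rangle+\langle v,X_F\hat\beta_F\rangle\le\|X^\top r\|_\infty\|\hat\beta_K\|_1+\tfrac12\|v\|^2.$$
Since $\|\hat\beta_K\|\le2\|v\|$, we have $\|\hat\beta_K\|_1\le C\min\{\sqrt s\|v\|,\|v\|^2/\beta_{\min}\}$. Using $\|r\|\le\|v\|+2\sigma$, we obtain
$$\|X^\top r\|_\infty\ge c\max\Big\{\frac{\|v\|}{\sqrt s},\beta_{\min}\Big\}\ge\frac{c\|r\|}{\sqrt s+\nu}>2\|r\|\sqrt{\Lambda/n}.$$

**At recovery.** The gradient vanishes on the active coordinates. For $l\notin U$, the column $X_l$ is independent of $r(T)$, so the required bound fails with probability at most $2e^{-2\Lambda}$. For an inactive $j\in F$, use (6) and $|g_0^j|\le\sqrt{2\Lambda}$, together with $\|r\|\ge\|P_U^\perp\xi\|\ge\sigma(1-C\rho)$. This proves statement 1.

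**After recovery.** At time $T$, the speed is at most $\|X_F\hat\beta_F\|\le C\rho\beta_{\min}$. It never increases, so the restricted path has $\beta_S>0$ at all later times, and (6) remains valid.

Suppose that $g_0^j\ge\varepsilon$. Since $\dot x_j=-X_j^\top r$, equation (6) shows that $x_j$ decreases at rate at least $\sigma\varepsilon/(2\sqrt n)$ while positive. As $x_j(T)\le C\rho$, it is zero from time
$$T_2=T+C\rho\sqrt n/(\sigma\varepsilon)$$
onward. Equation (6) then forces $\beta_j>0$.

After $T$, the vector $\beta_U^\star$ is feasible, so $\|r\|\le2\sigma$. The curve $\theta$ thus has length at most $C\rho\sqrt n/\varepsilon$ on $[T,T_2]$. By Lemma 7, every $l\notin U$ satisfies $|X_l^\top\theta|\le1/2+C\rho\sqrt\Lambda/\varepsilon<1$ up to $T_2$. The saddle in statement 2 therefore contains $\{j\in F:g_0^j\ge\varepsilon\}$ in its support. These events are independent, and each has probability at least $1/2-\varepsilon$. ∎
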